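# Universality of Open-Loop Generalized Nash Equilibria in Infinite-Horizon Linear-Quadratic Difference Games: The Limits of Complementarity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—This note asks how completely linear complementarity systems can describe the open-loop generalized Nash equilibria of infinite-horizon linear-quadratic games with coupled affine constraints. Under standard convexity, stabilizability and detectability assumptions, square-summable multipliers describe all equilibria if each player can relax the constraints active at the origin by a finite control pulse. Without this condition, the equilibria are universal. For each $d$, we construct one two-player game with rational data, zero system matrix, positive definite weights and strictly feasible constraints, all active at the origin. Its equilibrium set is homeomorphic to any prescribed $G_\delta$ subset of $\mathbb R^d$ for a suitable real initial state. It follows that the sections of the correspondence from initial states to first equilibrium actions are exactly the analytic sets, whereas square-summable multipliers produce only $\sigma$-compact sets. In one game with nine states, the initial states that admit an equilibrium form a non-Borel set. For rational games with seven states, existence is $\Sigma^1_1$-complete. We close with a six-state game that, along a ray of initial states, has an equilibrium precisely at the irrational points.

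**Index Terms**—Difference games; infinite horizon; generalized Nash equilibrium; linear complementarity system; universality; analytic sets

## I. Introduction

Linear-quadratic (LQ) difference games are a basic model for agents that steer a common system toward different goals [2]. When the agents also share safety or resource constraints, the choices open to one depend on the choices of the others. The natural solution concept is then the generalized Nash equilibrium (GNE) [3], [4].

Over a finite horizon, the open-loop GNE (OL-GNE) of a game with convex quadratic costs and affine constraints are the solutions of a linear complementarity problem [5]. Affine constraints need no constraint qualification, so this description is exact, and the graph of the equilibrium correspondence is a finite union of polyhedra. Over an infinite horizon, unconstrained games are treated in [6]. For constrained games, [7], [8] obtain equilibria from finite-horizon variational inequalities with an unconstrained tail. The closest work is that of Mohapatra [1], which allows constraints that are active at the origin. It presents an infinite-horizon linear complementarity system (LCS) as a necessary condition and proves that its square-summable solutions are OL-GNE. It also computes those solutions whose multipliers vanish after a time $K$, and observes that a finite $K$ can miss some equilibria.

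Two other lines of work are related. First, multipliers can degenerate in infinite-horizon control, as Halkin showed [9]; see also [10]. Second, equilibria of finite games are universal for semialgebraic sets in several senses [11]–[14], and existence domains of perfect-information games with Borel payoffs need not be Borel [15]. The latter games are specified by arbitrary Borel functions, whereas an LQ game is specified by finitely many matrices.

These results leave open whether the gap between the necessary and the sufficient conditions of [1] can be closed, and what the equilibria inside that gap look like. We answer both questions.

*Contributions:* First, we give a condition under which the sufficient conditions of [1] are also necessary. Each player must be able to relax, acting alone, the constraints that are active at the origin (Theorem 1). Some such condition is needed. Under all the assumptions of [1], and with a single constraint, an OL-GNE can exist while the LCS has no solution (Example 1).

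Second, we characterize the behavior possible in general. Equilibrium sets are always $G_\delta$ (Theorem 2). Every $G_\delta$ subset of $\mathbb R^d$ occurs, up to homeomorphism, in one two-player game that satisfies the assumptions of [1] and has all its constraints active at the origin (Theorem 3). Hence the sections of equilibrium correspondences, defined in Section II, are exactly the analytic sets. The sections given by unique equilibria are exactly the Borel functions (Corollary 1). To our knowledge, no universality theorem was known for this class of games.

Third, we derive limits on any improvement of [1]. No Borel test on the initial state, and no growth condition on the multipliers, characterizes existence in general (Corollary 2). For rational data, existence is $\Sigma^1_1$-complete (Theorem 4). Even in a game with a common cost, where existence is not an issue, no growth condition singles out the equilibria (Theorem 5).

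Section II fixes the model. Section III studies the reach of the LCS, and Section IV proves the universality results. Section V gives an explicit example, and Section VI concludes.

*Notation:* A prime denotes transposition, $\oplus$ a block diagonal sum, $\mathbf 1$ a vector of ones, and $[v]_j$ the $j$th entry of $v$. The space of square-summable sequences is $\ell^2$, with norm $\|\cdot\|$. We write $0\le a\perp b\ge0$ when $a,b\ge0$ and $a'b=0$. A set is $G_\delta$ if it is a countable intersection of open sets, and $\sigma$-compact if it is a countable union of compact sets. A Polish space is a separable, completely metrizable space. An analytic set is a continuous image of a Polish space.

## II. Infinite-Horizon Games and Their Equilibrium Correspondences

Players $i=1,\dots,N$ choose controls $u^i_k\in\mathbb R^{m_i}$ at the stages $k\ge0$. We write $\mathsf u_k\in\mathbb R^m$ for the joint control. The state $x_k\in\mathbb R^n$, the constraints and the costs are given by

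$$x_{k+1}=Ax_k+\sum_jB^ju^j_k,\tag{1a}$$

$$M^ix_k+\sum_jN^{ij}u^j_k+r^i\ge0,\tag{1b}$$

$$J^i=\tfrac12\sum_{k\ge0}\Big(x_k'Q^ix_k+\sum_ju_k^{j\prime}R^{ij}u_k^j\Big).\tag{1c}$$

A trajectory $\mathsf w=(x_k,\mathsf u_k)_{k\ge0}$ is *feasible* if it lies in $\ell^2$ and satisfies (1a) and (1b) for all $i$ and $k$. A *deviation* of player $i$ from $\mathsf w$ is a feasible trajectory with the same $x_0$ and the same controls of the other players.

**Definition 1.** A feasible trajectory is an OL-GNE if no player has a deviation of smaller cost. The set of all OL-GNE, with the $\ell^2$ metric, is $\mathcal E$. Those with initial state $x_0$ form $\mathcal E(x_0)$.

The following assumption is in force throughout.

**Assumption 1.** For each $i$: (i) $Q^i\succeq0$, $R^{ii}\succ0$ and $r^i\ge0$; (ii) $(A,B^i)$ is stabilizable and $(A,Q^i)$ is detectable; (iii) every constraint whose value at some stage depends on the controls of player $i$ is listed among that player's rows (1b).

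Item (iii) is a convention that makes each player's own rows describe that player's deviations. By detectability, there is a constant $C$ such that every solution of (1a) satisfies

$$\|x\|\le C\big(\|x_0\|+\|(Q^i)^{1/2}x\|+\|\mathsf u\|\big).\tag{2}$$

Thus our feasible trajectories are the admissible ones of [1], namely those with square-summable controls, finite cost and $x_k\to0$.

Our examples also satisfy the remaining hypotheses of [1], which we collect next. Put $Q=\mathrm{col}\{Q^i\}$ and $S=[B^i(R^{ii})^{-1}B^{i\prime}]_{i=1}^N$, the latter being a block row.

**Definition 2.** A game is *regular* if the following hold.

1. $A$ is Schur stable, and no $N^{ii}$ has a zero row.
2. The algebraic Riccati equation of each $(A,B^i,Q^i,R^{ii})$ has a positive definite stabilizing solution.
3. The pencil $\begin{bmatrix}A&0\\-Q&I\end{bmatrix}-z\begin{bmatrix}I&S\\0&I_N\otimes A'\end{bmatrix}$ is regular, has exactly $n$ eigenvalues in the open unit disk, and its stable deflating subspace is a graph over the state space.

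A regular game satisfies Assumptions 1–3 of [1].

**Lemma 1.** *Suppose that $A=0$, every $Q^i\succ0$, no $N^{ii}$ has a zero row, and $I+SQ$ is invertible. Then the game is regular.*

*Proof.* The Riccati solutions are the matrices $Q^i$. The pencil has determinant $(-z)^n\det(I+SQ)$. Its kernel at $z=0$ is the range of $\mathrm{col}\{I,Q\}$, which has dimension $n$. ∎

Receding-horizon schemes apply only the first equilibrium action. The next definition records how this action depends on the initial state.

**Definition 3.** A *section* of a game is a set

$$\{(a,\Lambda\mathsf u_0):a\in\mathbb R^q,\ \mathsf w\in\mathcal E(\iota(a))\}\subseteq\mathbb R^q\times\mathbb R^{q'},$$

where $\iota:\mathbb R^q\to\mathbb R^n$ is affine and $\Lambda:\mathbb R^m\to\mathbb R^{q'}$ is linear.

For $q'=0$, a section is the set of parameters $a$ for which an equilibrium exists. For $q=0$, it is a linear image of the first equilibrium actions at one initial state.

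We use the following standard facts [16, Secs. 3, 13, 14].

- **(F1)** A subspace of a Polish space is Polish if and only if it is $G_\delta$.
- **(F2)** Every analytic subset of $\mathbb R^q$ is the projection of a $G_\delta$ subset of $\mathbb R^q\times\mathbb R$. For a Borel set, the projection can be taken to be injective.
- **(F3)** Some analytic subsets of $\mathbb R$ are not Borel.
- **(F4)** A Borel function between Euclidean spaces has a Borel graph, and a function with an analytic graph is Borel.

## III. The Reach of Complementarity Conditions

The LCS of [1] consists of (1a) and, for all $i$ and $k$,

$$R^{ii}u^i_k=N^{ii\prime}\mu^i_k-B^{i\prime}\lambda^i_{k+1},\tag{3a}$$

$$\lambda^i_k=Q^ix_k+A'\lambda^i_{k+1}-M^{i\prime}\mu^i_k,\tag{3b}$$

$$0\le M^ix_k+\sum_jN^{ij}u^j_k+r^i\ \perp\ \mu^i_k\ge0.\tag{3c}$$

We call a feasible trajectory *certified* if (3) has a solution $(\lambda,\mu)\in\ell^2$ along it. By [1, Theorem 4], certified trajectories of regular games are OL-GNE.

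### A. Necessity of the Conditions

In [1], solvability of the LCS is stated as necessary without a constraint qualification. The following example, abnormal in the sense of [9], shows that one is required. It does not affect the sufficiency results of [1].

**Example 1.** Take two players with scalar controls, the state $x=(h,c)$, and $Q^i=I$, $R^{ii}=1$. Let

$$h_{k+1}=u^1_k+u^2_k,\qquad c_{k+1}=c_k/2,\qquad x_0=(1,1).$$

The players share the single constraint $u^1_k+u^2_k-2h_k+\frac32c_k\ge0$. The Riccati solutions are $1\oplus\frac43$. The stable eigenvalues of the pencil are $0$ and $\frac12$, with eigenvectors whose state parts are the two coordinate vectors. So the game is regular.

By induction, the constraint implies $h_k\ge2^{-k}$. Therefore $u^1_k=u^2_k=2^{-k-2}$ is an OL-GNE, because a deviation cannot decrease any term of the deviator's cost.

Now consider any solution of the LCS, square-summable or not. Equations (3a) and (3b) give $u^i_k+h_{k+1}=\mu^i_k-2\mu^i_{k+1}$. With $\nu_k=\mu^1_k+\mu^2_k$, we obtain

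$$2^k\nu_k-2^{k+1}\nu_{k+1}=3\cdot2^kh_{k+1}\ge\tfrac32.$$

This contradicts $\nu_k\ge0$ for large $k$. Hence the LCS has no solution.

The next assumption removes this defect.

**Assumption 2.** For each $i$ there is a finite pulse $\bar u_0,\dots,\bar u_\kappa\in\mathbb R^{m_i}$ with the following properties. The response $\bar x_0=0$, $\bar x_{l+1}=A\bar x_l+B^i\bar u_l$ satisfies $\bar x_{\kappa+1}=0$. The outputs $\bar y_l=M^i\bar x_l+N^{ii}\bar u_l$ satisfy $[\bar y_l]_j\ge0$ for all $l$, and $\sum_l[\bar y_l]_j>0$, in every row $j$ with $[r^i]_j=0$.

For a given $\kappa$, this is a linear feasibility problem. It holds trivially when every $r^i>0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. A feasible trajectory is an OL-GNE if and only if it is certified.*

*Proof.* Fix $i$, and omit it from $\lambda$ and $\mu$. If (3a) and (3b) hold at stage $k$ and $\Delta x_{k+1}=A\Delta x_k+B^i\Delta u_k$, then

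$$x_k'Q^i\Delta x_k+u_k^{i\prime}R^{ii}\Delta u_k=\mu_k'(M^i\Delta x_k+N^{ii}\Delta u_k)+\lambda_k'\Delta x_k-\lambda_{k+1}'\Delta x_{k+1}.\tag{4}$$

Suppose that the trajectory is certified, and sum (4) over $k$ along the change caused by a deviation. The left side gives the directional derivative of $J^i$. The right side is nonnegative by (3c). Convexity then shows that the trajectory is an OL-GNE.

For the converse, fix an OL-GNE. We use the classical truncation argument (see [10]), with bounds supplied by the pulse.

**Step 1:** For each $T$, the equilibrium is optimal for player $i$ among changes of $u^i_0,\dots,u^i_{T-1}$ that preserve $x_T$ and that player's constraints. This is a finite program with affine constraints. It therefore has multipliers $(\lambda^T,\mu^T)$ satisfying (3) for $k<T$.

**Step 2:** Since the trajectory tends to zero, there is a $T_0$ such that all rows with $[r^i]_j>0$ are slack for $k\ge T_0$. Their multipliers vanish at those stages. Sum (4) along the pulse started at a stage $k$ with $T_0\le k<T-\kappa$. This gives

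$$\sum_{l=0}^\kappa(\mu^T_{k+l})'\bar y_l=\beta_k:=\sum_{l=0}^\kappa\big(x_{k+l}'Q^i\bar x_l+u_{k+l}^{i\prime}R^{ii}\bar u_l\big).$$

The sequence $\beta$ lies in $\ell^2$ and does not depend on $T$. Every scalar product of entries on the left is nonnegative, and each row with $[r^i]_j=0$ has a positive entry in some $\bar y_l$. Hence, for a constant $C$,

$$\|\mu^T_k\|\le C\sum_{l=0}^\kappa|\beta_{k-l}|,\qquad T_0+\kappa\le k<T-\kappa.$$

**Step 3:** Choose coordinates in which $A=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix}$ and $B^i=\begin{bmatrix}B_1\\0\end{bmatrix}$, with $(A_1,B_1)$ controllable and $A_2$ Schur stable. Split the costate as $\lambda=(\alpha,\gamma)$. The part $\gamma$ occurs only in the second block of (3b).

Equation (3a) and the first block of (3b) express $B_1'(A_1')^l\alpha_k$, for $0\le l<n$, as fixed linear functions of $(x,u^i,\mu)$ at the stages $k-n,\dots,k-1$. By controllability, the same holds for $\alpha_k$. Put $T_1=T_0+\kappa+n$. On $T_1\le k<T-\kappa$, the norm of $(\alpha^T_k,\mu^T_k)$ is then bounded by a fixed $\ell^2$ sequence. A diagonal subsequence converges at every $k\ge T_1$ to a square-summable limit, which satisfies (3a), (3c) and the first block of (3b).

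**Step 4:** With the trajectory fixed, these conditions for $k<T_1$ are finitely many linear equations and inequalities. The values of $\alpha_{T_1}$ for which they are solvable form a projection of a polyhedron, which is closed. This set contains $\alpha^T_{T_1}$ for all large $T$, and so it contains the limit. The limiting solution thus extends back to $k=0$.

Finally, the second block of (3b) reads $\gamma_k=A_2'\gamma_{k+1}+\psi_k$ with $\psi\in\ell^2$. It has the square-summable solution $\gamma_k=\sum_{l\ge0}(A_2')^l\psi_{k+l}$. ∎

**Remark 1.** If every $r^i>0$, the multipliers of each equilibrium vanish from some stage $K$ on, as in the constrained regulator [17]. This is the form postulated in [1, Theorems 5 and 6], with $K$ depending on the equilibrium. By Example 1, a single constraint active at the origin can invalidate this conclusion.

### B. Upper Bounds on the Equilibrium Correspondence

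One might try to extend Theorem 1 by replacing $\ell^2$ with another class of multipliers. Call a set $\mathcal T$ of sequences $(\lambda,\mu)$ a *growth class* if it is $\sigma$-compact under stagewise convergence. Examples are all weighted $\ell^p$ spaces with $1\le p\le\infty$ and positive weights, and the sequences of at most exponential growth. A feasible trajectory is *$\mathcal T$-certified* if (3) has a solution in $\mathcal T$ along it.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) The set $\mathcal E$ is $G_\delta$ in $\ell^2$, and every section is analytic.*

*(ii) For every growth class $\mathcal T$, the pairs $(x_0,\mathsf u_0)$ of the $\mathcal T$-certified trajectories form a $\sigma$-compact set. In particular, all sections are $\sigma$-compact under Assumption 2.*

*Proof.* (i) The feasible trajectories form a closed convex set $\mathcal W\subseteq\ell^2$. Let $\hat J^i$ be $J^i$ without the terms in the other players' controls. Let $V^i(\mathsf w)$ be the infimum of $\hat J^i$ over the deviations of player $i$ from $\mathsf w$.

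We claim that $V^i$ is lower semicontinuous on $\mathcal W$. Let $\mathsf w^l\to\mathsf w$, and pass to a subsequence along which $V^i(\mathsf w^l)$ tends to its lower limit. Choose deviations $\tilde{\mathsf w}^l$ with

$$\hat J^i(\tilde{\mathsf w}^l)\le V^i(\mathsf w^l)+1/l\le\hat J^i(\mathsf w^l)+1.$$

They are bounded, by (2) and $R^{ii}\succ0$. Any weak limit point is a deviation from $\mathsf w$, and $\hat J^i$ is weakly lower semicontinuous. This proves the claim.

The sets $\{\hat J^i-V^i<1/l\}$ are therefore open in $\mathcal W$, and their intersection over $i$ and $l$ is $\mathcal E$. By (F1), the set $\{(a,\mathsf w):\mathsf w\in\mathcal E,\ x_0=\iota(a)\}$ is Polish. The section is a continuous image of it.

(ii) Consider the solutions of (1a) and (3) with $\|\mathsf w\|\le l$ and with $(\lambda,\mu)$ in a given compact set. They form a compact set under stagewise convergence, and $(x_0,\mathsf u_0)$ is continuous on it. Take a countable union. The last claim follows from Theorem 1. ∎

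## IV. Universality of the Equilibria

We now show that the bound in Theorem 2(i) is attained. We first turn a transition system into a game, and then construct one transition system that recognizes every $G_\delta$ set.

### A. From Transition Systems to Games

A *transition system* $\mathcal P$ on $\mathbb R^p$ consists of polyhedra

$$P_\alpha=\{(z,z^+):F_\alpha z+F^+_\alpha z^+\le f_\alpha\},\qquad\alpha=0,\dots,L,$$

with $L\ge1$. Define the violation of $P_\alpha$ by

$$\phi_\alpha(z,z^+)=\max\big\{0,\ \max_j[F_\alpha z+F^+_\alpha z^+-f_\alpha]_j\big\}.$$

A *run* is a sequence $(z_k)$ with $(2^{-k}z_k)\in\ell^2$ and $(z_k,z_{k+1})\in P_1\cup\dots\cup P_L$ for all $k$. It is *accepting* if $\liminf_k\phi_0(z_k,z_{k+1})=0$. We call $P_0$ the target.

The *base game* of $\mathcal P$ has two players, with state and controls

$$x=(c,\zeta,h),\qquad u^1=(c^+,\zeta^+,h^+,g,\sigma^1),\qquad u^2=(\hat\zeta,e^0,\dots,e^L,\sigma^2).$$

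Here $\zeta,\zeta^+,\hat\zeta\in\mathbb R^p$, and the other entries are scalars. The next state is $(c^+,\zeta^+,h^+)$, so $A=0$. All $Q^i$ and $R^{ii}$ are identity matrices. The cross weights do not affect the equilibria, and we take them to be zero. Abbreviate

$$\sigma=\sigma^1+\sigma^2,\qquad t=c^+-g,\qquad\tau=c-h,\qquad\tau^+=c^+-h^+.$$

Both players face the following constraints at every stage:

$$\sigma^1\le2\sigma^2,\qquad\sigma^2\le2\sigma^1,\tag{5a}$$

$$|c^+-c/2|\le\sigma,\qquad\|\zeta^+-\hat\zeta\|_\infty\le\sigma,\tag{5b}$$

$$F_\alpha\zeta+2F^+_\alpha\zeta^+-cf_\alpha\le(e^\alpha+\sigma)\mathbf 1,\qquad0\le\alpha\le L,\tag{5c}$$

$$-\sigma\le t\le e^\alpha+\sigma,\qquad1\le\alpha\le L,\tag{5d}$$

$$\max\{0,\tau/2\}-\sigma\le\tau^+\le e^0+\sigma.\tag{5e}$$

These are finitely many homogeneous linear inequalities, and each involves both $\sigma^1$ and $\sigma^2$.

The variable $c$ is a clock, and $\zeta/c$ is a proposed run. When $\sigma=0$, neither player can alter the proposal alone. Player 2 reports its violations through $e$. Player 1 gains by raising $t$ if a transition is illegal, and by raising $\tau$ if the run eventually stays away from the target.

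Define the *defect*

$$s=t+\tau^++3\sigma=2c^+-g-h^++3\sigma^1+3\sigma^2.$$

By (5a), we have $\sigma^1,\sigma^2\ge0$. By (5d) and (5e), we have $s\ge\sigma\ge0$. Moreover, $s=0$ if and only if $\sigma^1=\sigma^2=t=\tau^+=0$. A feasible trajectory is *clean* if $s_k=0$ for all $k$.

**Lemma 2.** *The clean OL-GNE of the base game from $(1,z_0,1)$ are in bijection with the accepting runs from $z_0$. The equilibrium associated with a run is*

$$\begin{gathered}c_k=h_k=2g_k=2^{-k},\qquad\zeta_k=2^{-k}z_k,\qquad\hat\zeta_k=\zeta_{k+1},\\ \sigma^1_k=\sigma^2_k=0,\qquad e^\alpha_k=2^{-k}\phi_\alpha(z_k,z_{k+1}).\end{gathered}\tag{6}$$

*Proof.* **Step 1:** Set $\sigma=t=\tau^+=0$ in (5). The clean trajectories are then the square-summable ones of the form (6), for some sequence $(z_k)$, with the last equality weakened to

$$e^\alpha_k\ge2^{-k}\phi_\alpha(z_k,z_{k+1}).\tag{7}$$

In a deviation from a clean trajectory, the opponent's $\sigma^j$ remains zero. So (5a) forces $\sigma=0$, and then (5b) fixes $c$, $\zeta$ and $\hat\zeta$.

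**Step 2:** Player 2 can therefore change only $e$, subject to (7), and all such deviations are clean. This player is optimal if and only if equality holds in (7). Assume equality from now on.

**Step 3:** Player 1 can change only $t_k$ and $\tau_{k+1}$, with $\tau_0=0$, subject to

$$0\le t_k\le\min_{\alpha\ge1}e^\alpha_k,\qquad\max\{0,\tau_k/2\}\le\tau_{k+1}\le e^0_k.\tag{8}$$

Up to a constant, this player's cost is

$$\tfrac12\sum_k\big[(2^{-k-1}-t_k)^2+2(2^{-k-1}-\tau_{k+1})^2\big].$$

If $(z_k)$ is not a run, then $\min_{\alpha\ge1}e^\alpha_k>0$ for some $k$, and a small increase of $t_k$ is profitable.

If $(z_k)$ is a run that is not accepting, there are $T$ and $\epsilon\in(0,1]$ with $e^0_k\ge\epsilon2^{-k}$ for $k\ge T$. Setting $\tau_{k+1}=\epsilon2^{-k-1}$ for $k\ge T$ satisfies (8) and is profitable.

If $(z_k)$ is an accepting run, then (8) forces $t_k=0$. It also makes $2^k\tau_k$ nonnegative and nondecreasing, with $2^{k+1}\tau_{k+1}\le2\phi_0(z_k,z_{k+1})$. The right side has lower limit zero, so $\tau_k=0$ for all $k$. Thus player 1 has no other deviation. ∎

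We next remove the equilibria that are not clean. Add a scalar control $\pi^i$ for each player, with the private constraint $\pi^i\ge0$ and unit weight. Add a state $\eta\in\mathbb R^2$ with

$$\eta_{k+1}=(\pi^1_k,\ \pi^2_k+s_k),$$

and use the state weights

$$Q^1=I\oplus\begin{bmatrix}1&-3\\-3&10\end{bmatrix},\qquad Q^2=I\oplus\begin{bmatrix}10&-3\\-3&1\end{bmatrix}.$$

Call the resulting game $\Gamma(\mathcal P)$. It has $n=p+4$, $A=0$, $r^i=0$, $Q^i\succ0$ and $R^{ii}=I$. Its data are rational when those of $\mathcal P$ are.

**Lemma 3.** *(i) The game $\Gamma(\mathcal P)$ is regular. Every initial state has a feasible trajectory on which all constraints hold strictly.*

*(ii) Its OL-GNE from $(1,z_0,1,0,0)$ are exactly the trajectories (6) of accepting runs, extended by $\pi=0$ and $\eta=0$.*

*(iii) If $\phi_0(z_k,z_{k+1})>0$ for all $k$, the corresponding OL-GNE is not certified.*

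*Proof.* (i) The matrix $I+SQ=I+\sum_iB^iB^{i\prime}Q^i$ acts as $2I$ on $\zeta$. On $(c,h,\eta)$, it acts as

$$\begin{bmatrix}2&0&-6&20\\0&2&3&-10\\0&0&2&-3\\2&-1&-75&161\end{bmatrix},$$

which has determinant $278$. So Lemma 1 applies.

Let $\mathsf v$ be the joint control with $\sigma^i=\pi^i=1$ for both players and all other entries zero. It increases every constraint strictly. It moves only $\eta$, which occurs in no constraint. Hence $\mathsf u_k=C2^{-k}\mathsf v$ is strictly feasible for large $C$.

(ii) Player $i$ can always increase a single $\pi^i_k$. At an OL-GNE, the derivatives of the costs in these directions must be nonnegative:

$$2\pi^1_k-3(\pi^2_k+s_k)\ge0,\qquad2\pi^2_k+s_k-3\pi^1_k\ge0.$$

Their sum gives $\pi^1_k+\pi^2_k+2s_k\le0$. All three terms are nonnegative. So the trajectory is clean, with $\pi=0$ and $\eta=0$.

Let $\mathsf w$ be a clean base trajectory, extended in this way. The added costs are always nonnegative, and they vanish at $\mathsf w$. Thus, if $\mathsf w$ is an OL-GNE of the base game, it is one of $\Gamma(\mathcal P)$.

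Conversely, suppose that a base deviation $\tilde{\mathsf w}$ saves its player $\Delta>0$. By convexity, $\mathsf w+\epsilon(\tilde{\mathsf w}-\mathsf w)$ is a base deviation that saves at least $\epsilon\Delta$, for $0<\epsilon\le1$. Its defect is $\epsilon\tilde s$, where $\tilde s\in\ell^2$. Keeping $\pi=0$, the added cost is $O(\epsilon^2)$. So $\mathsf w$ is not an OL-GNE of $\Gamma(\mathcal P)$. Lemma 2 now gives the claim.

(iii) The upper bound in (5e) is slack at every stage. Let $\nu_k$ and $\nu^0_k$ be the multipliers of player 1 for the rows $\tau^+-\tau/2+\sigma\ge0$ and $\tau^++\sigma\ge0$. By (3b), the $\eta$-part of $\lambda^1_k$ vanishes, and its $h$-entry is $h_k-\nu_k/2$. The $h^+$-entry of (3a) then reads

$$\nu_{k+1}=2\nu_k+2\nu^0_k+4h_{k+1}.$$

Hence $\nu_k\ge2^k$ for $k\ge1$. ∎

### B. A Universal Game

We store a program in the digits of one real coordinate, using the gapped expansions familiar from analog computation [18], [19]. Fix $d\ge1$, and let $z=(\theta,y,v)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$. Consider the following $L=3d+3$ instructions.

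- *Wait:* $y^+=y$ and $v^+=v$.
- *Add:* $y^+=y$ and $v^+=v+y$.
- *Shift* ($2d$ instructions): $y^+=y$, and $v^+$ is $v$ plus or minus a coordinate vector.
- *Guess$_q$* ($0\le q\le d$): $v^+=0$ and $[y^+]_j=[y]_j$ for $j\le q$, with the other entries of $y^+$ free.

Give the instructions the codes $\omega=0,\dots,L-1$, with code $0$ for *Wait*. Put $D=2L$. The polyhedron $P_{\omega+1}$ consists of the equations of instruction $\omega$, together with

$$\theta^+=D\theta-2\omega,\qquad0\le\theta^+\le1.\tag{9}$$

The target $P_0$ is given by $\theta\le0$, $v\le0$ and $-v\le0$. Thus $\phi_0=\max\{\theta,\|v\|_\infty\}$. Call this system $\mathcal P_d$.

**Lemma 4.** *Let $0\le q\le d$, and let $G\subseteq\mathbb R^q\times\mathbb R^{d-q}$ be $G_\delta$. There is a $\theta_0\in(0,1)$ such that the following holds for every $a\in\mathbb R^q$. For each $b\in\mathbb R^{d-q}$, exactly one run of $\mathcal P_d$ from $(\theta_0,(a,0),0)$ has $y_1=(a,b)$, and there are no other runs. This run is accepting if and only if $(a,b)\in G$. It has $\theta_k>0$ for all $k$, and $z_k$ is an affine function of $b$ with coefficients $O(k+1)$.*

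*Proof.* **Step 1:** Write $G=\bigcap_{j\ge0}U_j$, where $\mathbb R^d=U_0\supseteq U_1\supseteq\cdots$ are open. Enumerate all triples $(l,\xi,j)$, with integers $l\ge1$ and $j\ge0$ and with $\xi\in\mathbb Z^d$, such that

$$\{y:\|ly-\xi\|_\infty\le1\}\subseteq U_j.\tag{10}$$

There are infinitely many, because $U_0=\mathbb R^d$.

The program starts with *Guess$_q$* and continues with one block for each triple. The block consists of *Guess$_d$*, which only resets $v$, then $l$ instructions *Add*, then shifts that subtract $\xi$, and then $j$ instructions *Wait*. Let $\omega_0,\omega_1,\dots$ be the codes of this program, and put

$$\theta_k=\sum_{i\ge0}2\omega_{k+i}D^{-i-1}\in(0,1).$$

**Step 2:** Applying an instruction $\omega$ at $\theta_k$ gives $\theta^+=\theta_{k+1}+2(\omega_k-\omega)$. This lies in $[0,1]$ only for $\omega=\omega_k$. So every run follows the program, and its only free choice is $b$.

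Put $y=(a,b)$. Then $y_k=y$ for $k\ge1$. Each $v_k$ is an affine function of $y$ with coefficients $O(k+1)$, so $(2^{-k}z_k)\in\ell^2$. During the waits of the block $(l,\xi,j)$, we have $v_k=ly-\xi$.

**Step 3:** Suppose that the run is accepting, and fix $j\ge1$. For some $k$, we have $\theta_k<D^{-j}$ and $\|v_k\|_\infty\le1$. The first inequality forces $\omega_k=\dots=\omega_{k+j-1}=0$. These waits belong to a single block $(l,\xi,j')$ with $j'\ge j$. The second inequality and (10) give $y\in U_{j'}\subseteq U_j$. Since $j$ was arbitrary, $y\in G$.

**Step 4:** Suppose that $y\in G$, and fix $j\ge1$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $l$ for which some $\xi\in\mathbb Z^d$ satisfies $\|ly-\xi\|_\infty\le1/j$. The cube in (10) then contains $y$ and has side $2/l$. For large $l$, it lies in $U_j$, so the block $(l,\xi,j)$ occurs in the program.

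At the first wait of that block, $\phi_0\le\max\{D^{-j},1/j\}$. Different values of $j$ give different stages. Hence the run is accepting. ∎

We can now state the main result.

**Theorem 3.** *For every $d\ge1$, there are a two-player game $\Gamma_d$ and a linear map $\Pi:\mathbb R^m\to\mathbb R^d$ with the following properties.*

*(i) The game is regular, has rational data, and is strictly feasible from every initial state. It has $n=2d+5$, $A=0$, $r^i=0$, $Q^i\succ0$ and $R^{ii}=I$.*

*(ii) For every $0\le q\le d$ and every $G_\delta$ set $G\subseteq\mathbb R^d$, there is an injective affine map $\iota:\mathbb R^q\to\mathbb R^n$ such that, for all $a\in\mathbb R^q$, the map $\mathsf w\mapsto\Pi\mathsf u_0$ is a homeomorphism*

$$\mathcal E(\iota(a))\longrightarrow G\cap(\{a\}\times\mathbb R^{d-q}).$$

*(iii) None of the equilibria in (ii) is certified.*

*Proof.* Let $\Gamma_d=\Gamma(\mathcal P_d)$. Lemma 3(i) gives (i). Let $\Pi\mathsf u$ be twice the $y$-part of $\zeta^+$. With $\theta_0$ from Lemma 4, put

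$$\iota(a)=\big(1,(\theta_0,(a,0),0),1,0,0\big).$$

By Lemmas 3(ii) and 4, the map in (ii) is a bijection, and it is clearly continuous. Its inverse is given by (6). The inverse is Lipschitz, because each $\phi_\alpha$ is Lipschitz and $2^{-k}z_k$ has coefficients $O((k+1)2^{-k})$. Finally, $\phi_0\ge\theta_k>0$ along these runs, so Lemma 3(iii) gives (iii). ∎

Together, Theorems 2 and 3 give exact characterizations.

**Corollary 1.** *Among games satisfying Assumption 1, the following hold.*

*(i) A subset of $\mathbb R^q\times\mathbb R^{q'}$ is a section of some game if and only if it is analytic.*

*(ii) A function $f:\mathbb R^q\to\mathbb R^{q'}$ is Borel if and only if there are a game, an affine $\iota$ and a linear $\Lambda$ such that each $\iota(a)$ has a unique OL-GNE, and this equilibrium satisfies $\Lambda\mathsf u_0=f(a)$.*

*(iii) A separable metric space of finite topological dimension is homeomorphic to some $\mathcal E(x_0)$ if and only if it is Polish.*

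*In (i) and (ii), the single game $\Gamma_{q+q'+1}$ realizes all cases.*

*Proof.* (i) Necessity is Theorem 2(i). For sufficiency, use (F2) to write the set as the projection of a $G_\delta$ set $G\subseteq\mathbb R^{q+q'+1}$. Apply Theorem 3, and let $\Lambda$ consist of the rows $q+1,\dots,q+q'$ of $\Pi$.

(ii) If $f$ is Borel, apply the same argument to its graph, with an injective projection. Each fiber of $G$ over $\mathbb R^q$ is then a single point, so the equilibrium is unique. The converse follows from (i) and (F4).

(iii) Necessity follows from Theorem 2(i) and (F1). Conversely, a separable metric space of dimension $l$ embeds in $\mathbb R^{2l+1}$ [20]. If the space is Polish, its image is $G_\delta$ by (F1). Apply Theorem 3 with $q=0$. ∎

**Corollary 2.** *In the nine-state game $\Gamma_2$, the initial states that admit an OL-GNE form a non-Borel set. In particular, there is no growth class $\mathcal T$ for which the existence of a $\mathcal T$-certified trajectory is necessary and sufficient for the existence of an OL-GNE.*

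*Proof.* By (F3) and Corollary 1(i) with $q=1$ and $q'=0$, the set has a non-Borel preimage under an affine map. So it is not Borel. The second claim follows from Theorem 2(ii), since $\sigma$-compact sets are Borel. ∎

**Remark 2.** Solvability of finitely many polynomial equations and inequalities defines a Borel set of initial states. This covers Riccati equations, linear matrix inequalities and finite complementarity problems. Countable unions, intersections and complements preserve Borel sets. So no countable combination of such tests, over any number of horizons, characterizes existence in $\Gamma_2$.

**Remark 3.** The two players of $\Gamma_d$ can relax all constraints jointly, using the one-stage pulse $\mathsf v$ from the proof of Lemma 3. Thus Assumption 2 cannot be weakened from each player to the coalition of all players. The equilibria we construct lie where the constraints fix most of each player's controls. By Theorem 1, some failure of Assumption 2 is unavoidable. We do not claim that the construction survives perturbations of the matrices.

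### C. Rational Initial States and Common Costs

The number $\theta_0$ in Lemma 4 is generally irrational. We next show that the difficulty persists for finitely described instances. Recall that a problem is in $\Sigma^1_1$ if its positive instances are those for which some infinite integer sequence satisfies an arithmetical condition. A $\Sigma^1_1$-complete problem lies outside the arithmetical hierarchy. In particular, it remains undecidable with an oracle for the halting problem.

We use the following known result [21], [22]. It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine, started with zero counters, has an infinite computation that visits its initial location infinitely often.

**Theorem 4.** *For games satisfying Assumption 1, with rational data and a rational initial state, the existence of an OL-GNE is $\Sigma^1_1$-complete. Hardness holds for regular two-player games with $n=7$, $A=0$ and $r^i=0$ that are strictly feasible from every initial state.*

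*Proof.* Given a machine, let $z\in\mathbb R^3$ hold its location, coded as an integer, and its two counters. Each possible move prescribes the present and next locations and adds fixed integers to the counters. It may also require a counter to equal $0$ or to be at least $1$. So each move is a rational polyhedron in $(z,z^+)$. Let the target require the location to be the initial one.

The counters grow at most linearly. Hence the runs from the initial configuration are exactly the infinite computations. Since locations are integers, a run is accepting if and only if it visits the initial location infinitely often. Lemma 3 gives hardness.

For membership, code a trajectory $\mathsf w$ by rational approximations of its entries. Feasibility is an arithmetical property of the code. Player $i$ has a profitable deviation if and only if there are a rational $\beta<\hat J^i(\mathsf w)$ and an integer $C$ with the following property. For every $T$, some trajectory of length $T$ satisfies (1a) and (1b), has the same $x_0$ and the same opposing controls as $\mathsf w$, has norm at most $C$, and has partial cost $\hat J^i$ at most $\beta$. The "if" direction follows by taking a diagonal subsequence and applying Fatou's lemma.

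For given $T$, $C$ and $\beta$, Tarski's quantifier elimination effectively turns this condition into a Boolean combination of rational polynomial inequalities in finitely many entries of $\mathsf w$. Therefore being an OL-GNE is arithmetical in the code, and existence is in $\Sigma^1_1$. ∎

**Remark 4.** Having a computable OL-GNE is an arithmetical property of the data. It therefore cannot coincide with having an OL-GNE. So some game in the hard family of Theorem 4 has an equilibrium but no computable one.

The games above have conflicting costs. If all players have the cost $\frac12\|\mathsf w\|^2$, its minimizer is an OL-GNE from every feasible initial state. The full equilibrium set can nevertheless be just as complicated.

**Theorem 5.** *For every $d\ge1$, there are a regular two-player game with rational data, $A=0$, $r^i=0$ and $J^1=J^2=\frac12\|\mathsf w\|^2$, a scalar control entry $\varrho^+$, and a linear map $\Pi$, with the following property. For every $G_\delta$ set $G\subseteq\mathbb R^d$, there is an $x_0$ such that $\mathsf w\mapsto\Pi\mathsf u_0$ maps*

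$$\{\mathsf w\in\mathcal E(x_0):\varrho^+_0=0\}$$

*homeomorphically onto $G$. For $d=2$ and a suitable $x_0$, the first equilibrium actions have a non-Borel linear image. At that $x_0$, no growth class certifies exactly the equilibria.*

*Proof.* Start from the base game of $\mathcal P_d$. Add a state $\varrho$ with $\varrho_0=1$ and $\varrho_{k+1}=\varrho^+_k$, where $\varrho^+$ is a new control of player 1. Add the shared row $s\le\varrho^+$ and, for player 1, the row $\varrho^+\le2\varrho$. Take all weights, including the cross weights, to be identity matrices. Then $I+SQ=2I$, so the game is regular by Lemma 1.

If $\varrho^+_0=0$, then $0\le s_k\le\varrho_{k+1}\le2^k\varrho_1=0$ for all $k$. So these trajectories are exactly the clean base trajectories $\mathsf w$, extended by $\varrho^+=0$. The added cost is minimal on them. Hence a clean base equilibrium extends to an equilibrium.

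Conversely, a profitable base deviation of player 2 is clean, by Step 2 of Lemma 2, so it remains available. Let $\tilde{\mathsf w}$ be a profitable base deviation of player 1, with defect $\tilde s$. Combine $\mathsf w+\epsilon(\tilde{\mathsf w}-\mathsf w)$ with

$$\varrho_{k+1}=\epsilon\sum_{l\ge0}2^{-l}\tilde s_{k+l}.$$

This sequence is square-summable and satisfies both new rows for small $\epsilon$. It adds a cost $O(\epsilon^2)$, while the base cost falls by at least a positive multiple of $\epsilon$. So the deviation remains profitable.

The first claim now follows from Lemmas 2 and 4, as in Theorem 3. For the second, choose $G\subseteq\mathbb R^2$ whose first projection is not Borel. That projection is the slice at $\varrho^+_0=0$ of the set of equilibrium pairs $(\varrho^+_0,[\Pi\mathsf u_0]_1)$. Hence this set is not Borel, and Theorem 2(ii) gives the last claim. ∎

## V. An Illustration

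A small instance of Lemma 3 already separates equilibria from multipliers. Let $z=(z^1,z^2)$, and take the two moves of the subtractive Euclidean algorithm:

$$P_1:\ z^1\ge z^2,\quad z^+=(z^1-z^2,z^2);\qquad\quad P_2:\ z^2\ge z^1,\quad z^+=(z^1,z^2-z^1).$$

Let the target be $z^1+z^2\le0$. The game $\Gamma(\mathcal P)$ has six states. Consider the initial states

$$x_0=(1,1,a,1,0,0),\qquad a>0,$$

which correspond to $z_0=(1,a)$.

If $a$ is rational with denominator $l$, every run stays among the nonzero nonnegative points of $l^{-1}\mathbb Z^2$. Then $\phi_0\ge1/l$ at all stages, so no run is accepting.

If $a$ is irrational, the two entries remain positive and distinct, so the run is unique. It tends to zero, as the remainders in Euclid's algorithm do, and is therefore accepting.

By Lemma 3, the game has a unique OL-GNE when $a$ is irrational, and none when $a$ is rational. Since $\phi_0>0$ throughout, none of these equilibria is certified. Enlarging the class of multipliers does not resolve this. If a growth class certifies only true equilibria, Theorem 2(ii) shows that it covers a $\sigma$-compact set of irrational parameters $a$. Such a set is meager, while the irrational parameters are comeager.

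## VI. Conclusion

Under Assumption 1, square-summable solutions of the LCS describe all OL-GNE when each player can relax the constraints active at the origin by a finite pulse. When the players can do so only jointly, sections can be arbitrary analytic sets, and unique equilibria can depend on the initial state through arbitrary Borel functions. Existence then has no Borel characterization in general. A necessary and sufficient version of [1] based on growth conditions must therefore restrict the class of games. We have not minimized the state dimension or the number of constraints active at the origin, and the least values that permit universality remain open.
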